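\documentclass[11pt, leqno]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\renewcommand{\d}{\mathrm{d}}

\begin{document}

\title{Short Proofs of the Henzi--D\"umbgen Inequalities\\ for Beta Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This note derives the sharp tail inequalities and the exponential inequalities of Henzi and D\"umbgen for beta distributions from a common source. The former result from one integration by parts and the ordering $u^{1/a} \le u^{1/(a+1)} \le 1$ for $u \in [0,1]$. The latter are obtained by integrating the former. The proof of their higher order tail bounds is shortened, too.
\end{abstract}

\paragraph{MSC2020 subject classifications:} Primary 60E15; 62E17, Secondary 33B20.

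\section{Introduction}

Explicit bounds for the tails of beta distributions come in two kinds. Some, like those of Segura (2016), contain the beta function and have a small relative error far out in the tails. Others, like those of D\"umbgen (1998), are exponential bounds free of special functions. Henzi and D\"umbgen (2023) sharpened both kinds, with a separate argument for each. We show that one short argument suffices.

For $a,b > 0$, the distribution $\mathrm{Beta}(a,b)$ has mean $p := a/(a+b)$ and density
\[
	\beta_{a,b}(x) \ := \ B(a,b)^{-1} x^{a-1} (1-x)^{b-1} , \quad 0 < x < 1 ,
\]
where $B(a,b)$ is the beta function. We write $B_{a,b}$ for its distribution function and $\bar{B}_{a,b} := 1 - B_{a,b}$.

The three theorems of Henzi and D\"umbgen are stated in Sections~\ref{sec:Tail} and \ref{sec:Exponential}, in full generality and with the numbers they carry in Version~9 of their manuscript. Each is followed by a comparison with earlier arguments. The inequalities are theirs, and our contribution lies in the proofs, mainly those of Theorems~\ref{thm:Tail1} and \ref{thm:Expo}. All proofs are collected in Section~\ref{sec:Proofs}. They use nothing beyond calculus and, for Theorem~\ref{thm:Tail2}, Jensen's inequality.

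\section{Sharp tail inequalities}
\label{sec:Tail}

Since $\bar{B}_{a,b}(x) = B_{b,a}(1-x)$, it is enough to look at left tails. For $x \in [0,1)$, the substitution $t = xy$ in $\int_0^x \beta_{a,b}(t) \, \d t$ gives
\begin{equation}
\label{eq:Q}
	B_{a,b}(x) \ = \ \frac{x^a Q_{a,b}(x)}{a B(a,b)} ,
	\qquad
	Q_{a,b}(x) \ := \ a \int_0^1 y^{a-1} (1 - xy)^{b-1} \, \d y .
\end{equation}
Throughout, $c := (a+b)/(a+1)$. According to Segura (2016), $Q_{a,b}(x)$ is at least $(1-x)^b (1 + cx)$ and, for $x < p$, at most $(1-x)^b/(1 - x/p)$. The first theorem refines these bounds.

\begin{Theorem}[Henzi and D\"umbgen]
\label{thm:Tail1}
For $x \in [0,1)$, put
\begin{align*}
	Q_{a,b}^{[S,1]}(x) \ &:= \ (1-x)^b \Bigl( 1 + \frac{cx}{1-x} \Bigr) , \\
	Q_{a,b}^{[S,2]}(x) \ &:= \ \begin{cases}
		(1-x)^b/(1 - cx) & \text{if} \ x \le p , \\
		(a+1)(1-p)^b & \text{if} \ x \ge p .
	\end{cases}
\end{align*}
If $b \ge 1$, then $Q_{a,b}^{[S,1]} \le Q_{a,b}^{} \le Q_{a,b}^{[S,2]}$ on $[0,1)$. If $b \le 1$, both inequalities are reversed.
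\end{Theorem}

\begin{Remark}[Earlier arguments]
Henzi and D\"umbgen prove this by verification. For each bound they set up a family of candidates with a free constant, differentiate the resulting bound for $B_{a,b}$, divide by $\beta_{a,b}$, and choose the constant such that the ratio stays on one side of $1$.

Our proof is closer to Segura (2016, Sections~2.2 and 4.1). From there we take the idea of combining the classical recurrence between $B_{a,b}$ and $B_{a+1,b}$ (Olver et al., 2010, 8.17.20) with a comparison of these two functions. In the present notation, Segura's comparison reads $Q_{a+1,b} \le (1 + 1/a) Q_{a,b}$. We observe that $Q_{a+1,b}(x)$ lies between $(1-x)^{b-1}$ and $Q_{a,b}(x)$, and this produces all four inequalities at once, with no candidates to guess or differentiate.

For integers $a$ and $b$, the upper bound on $[0,p]$ is an inequality of Bahadur (1960) for binomial tails. He deduced it from a hypergeometric representation, which is what the recurrence yields when iterated indefinitely. Here a single step is enough.
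\end{Remark}

The second theorem contains five more bounds.

\begin{Theorem}[Henzi and D\"umbgen]
\label{thm:Tail2}
With
\[
	m_1 := \frac{a}{a+1} , \quad
	m_2 := \frac{a+1}{a+2} , \quad
	m_3 := \frac{2(a+2)}{3(a+3)} , \quad
	M := \frac{a}{2(a+1)(a+2)} ,
\]
define for $x \in (0,1)$
\begin{align*}
	Q_{a,b}^{[1]}(x) \ &:= \ (1 - m_1 x)^{b-1} , \\
	Q_{a,b}^{[2]}(x) \ &:= \ (1-x)^{b-1} + \frac{(b-1)x}{a+1} (1 - m_2 x)^{b-2} , \\
	Q_{a,b}^{[3]}(x) \ &:= \ \frac{1 + a(a+2)(1 - m_2 x)^{b-1}}{(a+1)^2} , \\
	Q_{a,b}^{[4]}(x) \ &:= \ \frac{1 + a(1-x)^{b-1}}{a+1}
		- M (b-1)(b-2) x^2 (1 - m_3 x)^{b-3} , \\
	Q_{a,b}^{[5]}(x) \ &:= \ \frac{1 + a(1-x)^{b-1}}{a+1}
		- M (b-1)(b-2) x^2 \bigl( 1 - m_3 + m_3 (1-x)^{b-3} \bigr) .
\end{align*}
Then
\begin{align*}
	Q_{a,b}^{[1]} \ &\le \ Q_{a,b}^{}
		&& \text{if} \ b \in (0,1] \cup [2,\infty) , \\
	Q_{a,b}^{[3]} \ &\le \ Q_{a,b}^{} \ \le \ Q_{a,b}^{[2]}
		&& \text{if} \ b \in (0,1] \cup [2,3] , \\
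	Q_{a,b}^{[5]} \ &\le \ Q_{a,b}^{} \ \le \ Q_{a,b}^{[4]}
		&& \text{if} \ b \in (0,1] \cup [2,3] \cup [4,\infty) .
\end{align*}
These three lines hold with reversed inequalities if $b$ belongs to $[1,2]$, to $[1,2] \cup [3,\infty)$ and to $[1,2] \cup [3,4]$, respectively.
\end{Theorem}

\begin{Remark}[Earlier arguments]
The use of convexity in the proof of Theorem~\ref{thm:Tail2} is due to Henzi and D\"umbgen, and for the first three bounds we merely rearrange their reasoning. For the last two, they express an interpolation error by means of a triangular distribution, draw its mode from $\mathrm{Beta}(a+1,2)$, and work with iterated expectations. We replace this construction with an integration by parts against the explicit Peano kernel $(y - y^{a+1})/(a+1)$.
\end{Remark}

\section{Exponential inequalities}
\label{sec:Exponential}

D\"umbgen (1998) proved that $B_{a,b}(x) \le (x/p)^a ((1-x)/(1-p))^b$ for $x \le p$. Henzi and D\"umbgen improve on this by comparing the values of $B_{a,b}$ at two points. Let
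\[
	c_\ell \ := \ \frac{a(b-1)^+}{a+1} , \quad
	c_r \ := \ \frac{b(a-1)^+}{b+1} , \quad
	p_\ell \ := \ \frac{a+1}{a+b} , \quad
	p_r \ := \ \frac{a-1}{a+b} .
\]

\begin{Proposition}[Henzi and D\"umbgen]
\label{prop:Expo}
For $q \in (0,1)$,
\begin{align*}
	B_{a,b}(x) \ &\le \ B_{a,b}(q)
		\Bigl( \frac{x}{q} \Bigr)^a \Bigl( \frac{1-x}{1-q} \Bigr)^{c_\ell}
		\quad \text{if} \ 0 \le x \le q , \\
	\bar{B}_{a,b}(x) \ &\le \ \bar{B}_{a,b}(q)
		\Bigl( \frac{x}{q} \Bigr)^{c_r} \Bigl( \frac{1-x}{1-q} \Bigr)^b
		\quad \text{if} \ q \le x \le 1 .
\end{align*}
\end{Proposition}

Particular choices of $q$ turn this into explicit bounds.

\begin{Theorem}[Henzi and D\"umbgen]
\label{thm:Expo}
The left tail satisfies
\[
	B_{a,b}(x) \ \le \ \begin{cases}
		x^a
			& \text{if} \ b \le 1 , \ x \in [0,1] , \\[0.5ex]
		\displaystyle
		\Bigl( \frac{x}{p_\ell} \Bigr)^a \Bigl( \frac{1-x}{1-p_\ell} \Bigr)^{c_\ell}
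			& \text{if} \ b > 1 , \ x \in [0,p_\ell] , \\[2ex]
		\displaystyle
		\frac{1}{2} \Bigl( \frac{x}{p} \Bigr)^a \Bigl( \frac{1-x}{1-p} \Bigr)^{c_\ell}
			& \text{if} \ a \ge b > 1 , \ x \in [0,p] ,
	\end{cases}
\]
and the right tail satisfies
\[
	\bar{B}_{a,b}(x) \ \le \ \begin{cases}
		(1-x)^b
			& \text{if} \ a \le 1 , \ x \in [0,1] , \\[0.5ex]
		\displaystyle
		\Bigl( \frac{x}{p_r} \Bigr)^{c_r} \Bigl( \frac{1-x}{1-p_r} \Bigr)^b
			& \text{if} \ a > 1 , \ x \in [p_r,1] , \\[2ex]
		\displaystyle
		\frac{1}{2} \Bigl( \frac{x}{p} \Bigr)^{c_r} \Bigl( \frac{1-x}{1-p} \Bigr)^b
			& \text{if} \ b \ge a > 1 , \ x \in [p,1] .
	\end{cases}
\]
\end{Theorem}

\begin{Remark}[Earlier arguments]
The original proof of Proposition~\ref{prop:Expo} is independent of Theorem~\ref{thm:Tail1}. It computes the ratio of the derivatives of the two sides, differentiates again to see that this ratio is monotone, and concludes with a single crossing argument. Perrault (2025, Lemma~2.1) refines that analysis and obtains a sharper bound, not treated here, in which the exponent depends on $x$.

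We need none of these steps, because an upper bound for $Q_{a,b}$ is a lower bound for $(\log B_{a,b})'$ and can simply be integrated. Integrating bounds for logarithmic derivatives is a standard device; see Segura and Suzuki (2026) for a recent instance with Bessel functions. Here it shows that the constants in Sections~\ref{sec:Tail} and \ref{sec:Exponential} have the same origin: $c_\ell = a(c-1)$ and $p_\ell = 1/c$ for $b \ge 1$.

The factor $1/2$ comes from the classical inequality between mean and median (Groeneveld and Meeden, 1977), which Henzi and D\"umbgen quote. For completeness we include a proof on the logit scale, which Lyon (2026) also uses to establish this inequality. No novelty is claimed for that step.
\end{Remark}

\section{Proofs}
\label{sec:Proofs}

For fixed $x \in [0,1)$ we write $f(y) := (1 - xy)^{b-1}$, $y \in [0,1]$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:Tail1}]
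The function $y \mapsto y^a (1 - xy)^b$ has derivative $\bigl( a y^{a-1} - (a+b) x y^a \bigr) f(y)$. Integrating over $[0,1]$ gives
\begin{equation}
\label{eq:recurrence}
	Q_{a,b}(x) \ = \ (1-x)^b + c x \, Q_{a+1,b}(x) .
\end{equation}
Let $b \ge 1$, so that $f$ is nonincreasing. Substituting $u = y^a$ in \eqref{eq:Q} yields $Q_{a,b}(x) = \int_0^1 f(u^{1/a}) \, \d u$. Since $u^{1/a} \le u^{1/(a+1)} \le 1$, it follows that $f(1) \le Q_{a+1,b}(x) \le Q_{a,b}(x)$. Hence, by \eqref{eq:recurrence},
\begin{equation}
\label{ineq:key}
	(1-x)^b + c x (1-x)^{b-1} \ \le \ Q_{a,b}(x) \ \le \ (1-x)^b + c x \, Q_{a,b}(x)
\end{equation}
for all $x \in [0,1)$. The left inequality is the asserted lower bound. The right one is the asserted upper bound for $x \le p$, where $1 - cx \ge 1 - cp = 1/(a+1) > 0$. For $x \ge p$ we get $Q_{a,b}(x) \le Q_{a,b}(p) \le (a+1)(1-p)^b$, because the integrand in \eqref{eq:Q} is nonincreasing in $x$.

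If $b \le 1$, then $(1 - xy)^{b-1}$ is nondecreasing in $x$ and in $y$, so all the inequalities for $Q_{a+1,b}$ and $Q_{a,b}$ are reversed.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Tail2}]
Let $g(y) := \int_0^1 f'(sy) \, \d s$, so that $f(y) = 1 + y g(y)$, and let $w(y) := (y - y^{a+1})/(a+1)$, so that $w(0) = w(1) = 0$ and $w'(y) = 1/(a+1) - y^a$. Then
\begin{align*}
	Q_{a,b}(x) \
	&= \ \int_0^1 a y^{a-1} f(y) \, \d y \
		= \ 1 + a \int_0^1 y^a g(y) \, \d y \\
	&= \ f(1) - \int_0^1 y^a f'(y) \, \d y \
		= \ \frac{1 + a f(1)}{a+1} - \int_0^1 w(y) f''(y) \, \d y ,
\end{align*}
where the second line arises from the first integral by two successive integrations by parts. The nonnegative weights $a y^{a-1}$, $y^a$ and $w(y)$ on $[0,1]$ have total masses $1$, $1/(a+1)$ and $M$, and their centres of mass are $m_1$, $m_2$ and $m_3$. On the other hand, the definitions say that
\begin{align*}
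	Q_{a,b}^{[1]}(x) \ &= \ f(m_1) , &
	Q_{a,b}^{[3]}(x) \ &= \ 1 + \frac{a \, g(m_2)}{a+1} , \\
	Q_{a,b}^{[2]}(x) \ &= \ f(1) - \frac{f'(m_2)}{a+1} , &
	Q_{a,b}^{[4]}(x) \ &= \ \frac{1 + a f(1)}{a+1} - M f''(m_3) .
\end{align*}
Thus Jensen's inequality gives $Q_{a,b}^{[1]} \le Q_{a,b}^{}$ if $f$ is convex, $Q_{a,b}^{[3]} \le Q_{a,b}^{} \le Q_{a,b}^{[2]}$ if $f'$ and hence $g$ is convex, and $Q_{a,b}^{} \le Q_{a,b}^{[4]}$ if $f''$ is convex. In the last case, integrating $f''(y) \le (1-y) f''(0) + y f''(1)$ against $w$ also gives $Q_{a,b}^{[5]} \le Q_{a,b}^{}$. Concavity in place of convexity reverses each conclusion. The stated ranges of $b$ are read off from the sign of
\[
	f^{(k)}(y) \ = \ (1-b)(2-b) \cdots (k-b) \, x^k (1 - xy)^{b-1-k} ,
	\quad k = 2,3,4 . \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:Expo}]
By symmetry we may restrict attention to $B_{a,b}$ and $0 < x \le q$. If $b \le 1$, the claim is that $B_{a,b}(x)/x^a$ is nondecreasing, which is visible from \eqref{eq:Q}. If $b > 1$, then \eqref{eq:Q} and the right inequality in \eqref{ineq:key} show that for $t \in (0,1)$,
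\[
	(\log B_{a,b})'(t) \
	= \ \frac{a (1-t)^{b-1}}{t \, Q_{a,b}(t)} \
	\ge \ \frac{a (1 - ct)}{t (1-t)} \
	= \ \frac{a}{t} - \frac{c_\ell}{1-t} .
\]
Integrating over $[x,q]$ and exponentiating gives the claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Expo}]
The three bounds for $B_{a,b}$ are Proposition~\ref{prop:Expo} with $q \uparrow 1$, $q = p_\ell$ and $q = p$. In the first two cases we use $B_{a,b}(q) \le 1$, and in the third one $B_{a,b}(p) \le 1/2$. Replacing $(a,b,x)$ with $(b,a,1-x)$ turns $c_\ell$, $p_\ell$, $p$ into $c_r$, $1 - p_r$, $1 - p$ and yields the bounds for $\bar{B}_{a,b}$.

To see that $B_{a,b}(p) \le 1/2$ for $a \ge b$, write $X \sim \mathrm{Beta}(a,b)$ as $X = p e^S/(1 - p + p e^S)$. The density of $S$ is proportional to $h^{-(a+b)}$, where $h(s) := (1-p) e^{-ps} + p e^{(1-p)s}$. Since $p \ge 1-p$,
\[
	h(-s) - h(s) \
	= \ 2p(1-p) \int_0^s \bigl( \cosh(pt) - \cosh((1-p)t) \bigr) \, \d t \
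	\ge \ 0
	\quad \text{for} \ s \ge 0 .
\]
So the density of $S$ is no larger at $-s$ than at $s$, and $B_{a,b}(p) = P(S \le 0) \le 1/2$.
\end{proof}

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}

\item Bahadur, R.~R. (1960). Some approximations to the binomial distribution function. \textsl{Ann.\ Math.\ Statist.} \textbf{31}, 43--54.

\item D\"umbgen, L. (1998). New goodness-of-fit tests and their application to nonparametric confidence sets. \textsl{Ann.\ Statist.} \textbf{26}, 288--314.

\item Groeneveld, R.~A. and Meeden, G. (1977). The mode, median, and mean inequality. \textsl{Amer.\ Statist.} \textbf{31}, 120--121.

\item Henzi, A. and D\"umbgen, L. (2023). Various new inequalities for beta distributions. arXiv:2202.06718, Version~9. Parts of Version~8 appeared in \textsl{Statist.\ Probab.\ Lett.} \textbf{195}, 109783.

\item Lyon, R.~F. (2026). On the median of the beta distribution in relation to the median of the gamma distribution. arXiv:2610.39202.

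\item Olver, F.~W.~J., Lozier, D.~W., Boisvert, R.~F. and Clark, C.~W., eds.\ (2010). \textsl{NIST Handbook of Mathematical Functions}. Cambridge University Press.

\item Perrault, P. (2025). Sharper perturbed-Kullback-Leibler exponential tail bounds for beta and Dirichlet distributions. arXiv:2508.07991.

\item Segura, J. (2016). Sharp bounds for cumulative distribution functions. \textsl{J.\ Math.\ Anal.\ Appl.} \textbf{436}, 748--763. arXiv:1506.03740.

\item Segura, J. and Suzuki, S. (2026). Sharp two-sided bounds for the product of modified Bessel functions and for its logarithmic derivative. arXiv:2610.07933.

\end{list}

\end{document}
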